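# Limits of Error-Bounded Clustering of Private Histories in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-bounded planners for decentralized POMDPs replace each occupancy state by an artificial one, which is built on clusters of private histories and lies within total variation distance $\delta$ of the original. Dibangoye, Buffet and Charpillet asked how to find the minimum number $K$ of clusters. We prove that approximating $K$ within $n^{1-\beta}$ is NP-hard for every $\beta>0$, where $n$ is the number of histories per agent. This holds for two agents, two hidden states and any fixed rational $\delta\in(0,1/3]$. We then relax the tolerance to $(1+\varepsilon)\delta$. For fixed $\varepsilon$ and a fixed number $N$ of agents, a polynomial-time algorithm meets it with $(2NK/\varepsilon\delta)^{O(N^2/\varepsilon^2)}$ clusters. Raising $K$ to a power is unavoidable. Every method that clusters each agent from the probabilities and pairwise distances of its histories needs $K^{\Omega(1/\varepsilon^2)}$ clusters in the worst case, even for two agents. Unless P = NP, no polynomial-time method for $N\ge2$ agents guarantees $K^{O(\varepsilon^{-\kappa})}$ clusters with $\kappa<2-2/N$.

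**Keywords:** decentralized stochastic control, history clustering, hardness of approximation.

Planning in a decentralized partially observable Markov decision process (Dec-POMDP) can be organized around occupancy states, which are distributions over the hidden state and the agents' private histories. Their size grows exponentially with time, so planners merge histories. Histories that induce the same conditional distribution can be merged without loss [16], but this is often not enough.

Dibangoye, Buffet and Charpillet [7] bound the regret of a planner whose occupancy states are perturbed by at most $\delta$ in total variation at each step. Their occupancy state approximation algorithm (OSA) greedily merges, agent by agent, histories with nearby conditional distributions. They note that OSA need not minimize the number of clusters, and they close by asking for a method that does.

Existing results leave this question open. Work on approximate private states bounds the loss caused by a given compression [12]. Work on co-clustering, which fits block-constant arrays to data, gives constant-factor approximations of the error [2,11] and approximation schemes for a constant number of clusters [18]. Neither says how many clusters an efficient method needs in order to meet, or nearly meet, a prescribed tolerance.

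In this paper, we show that the minimum is essentially inapproximable, and we quantify what a slightly larger tolerance buys. If $K$ clusters suffice for error $\delta$, then roughly $K^{O(1/\varepsilon^2)}$ clusters with error $(1+\varepsilon)\delta$ can be found efficiently, for fixed $N$ and $\varepsilon$. Our main results are two lower bounds on this exponent. The first is unconditional and tight for two agents, and it applies to every method that uses the same kind of information as OSA. The second applies to all polynomial-time methods unless P = NP, and it approaches the upper bound as $N$ grows.

Section 1 states the problem, and Section 2 collects tools. Section 3 gives the algorithm. Section 4 proves the lower bounds, and Section 5 discusses related work and the remaining gap.

## 1 From Occupancy States to Minimum Clusterings

This section defines the optimization problem and the class of methods to which OSA belongs.

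### 1.1 Artificial occupancy states

An *occupancy state* is a distribution $\xi$ on $S\times\Theta^1\times\dots\times\Theta^N$. Here $S$ is the set of hidden states, and $\Theta^i$ is the set of private histories of agent $i$ that have positive probability. We write $w^i$ for the marginal on $\Theta^i$ and put $n=\max_i|\Theta^i|$. Algorithms receive $\xi$ as a table of rationals. Every such table occurs at time 1 of a Dec-POMDP with state set $S$: let the first transition draw the next state and the joint observation from $\xi$.

A *clustering* $\phi=(\phi^1,\dots,\phi^N)$ consists of a partition of each $\Theta^i$. Its *size* is the largest number of clusters of any agent. Its *cells* are the products of one cluster per agent, and $\phi(\theta)$ is the cell containing the joint history $\theta$.

**Definition 1.** A distribution $\tilde\xi$ is an *artificial state based on* $\phi$ if, for some nonnegative functions $g$ and $\ell^i$,
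$$\tilde\xi(s,\theta)=g(s,\phi(\theta))\prod_i\ell^i(\theta^i).$$
The *error* of $\phi$ is the least value of $\|\xi-\tilde\xi\|_{TV}$ over such states. We let $K(\xi,\delta)$ be the least size of a clustering with error at most $\delta$.

The factorization says that histories in one cluster have the same conditional distribution under $\tilde\xi$. A planner can therefore store $\tilde\xi$ with one label per cluster [16]. The definition allows the mass of a cluster to sit on one representative, or to be spread over its members in any proportions.

### 1.2 Distance-based rules

For $\theta\in\Theta^i$, let $p_\theta$ be the conditional law of the hidden state and the other agents' histories. The probabilistic distance of [7] is $d^i(\theta,\theta')=\|p_\theta-p_{\theta'}\|_{TV}$.

**Definition 2.** A *distance-based rule* computes the partition of $\Theta^i$ from $w^i$, the matrix $d^i$, and the parameters $N,K,\delta,\varepsilon$. It may be randomized and may take any amount of time.

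OSA forms its clusters by such a rule. The restriction concerns only the partitions. The artificial state may afterwards be chosen with full knowledge of $\xi$.

## 2 Flat States, Sign Instances and Constraint Problems

This section gathers the facts used later. Logarithms are natural.

### 2.1 Flat states

An artificial state is *flat* for $\phi$ if one can take $\ell^i=w^i$ for all $i$. It is then flat for every refinement of $\phi$. The nearest flat state to $\xi$ is found by a linear program in $g$.

**Lemma 1.** *Let $\tilde\xi$ be based on $\phi$, and let $0<\tau\le1$. Each cluster can be split into at most $2/\tau^2$ parts so that the resulting clustering has a flat state $\zeta$ with $\|\xi-\zeta\|_{TV}\le\|\xi-\tilde\xi\|_{TV}+2N\tau$.*

*Proof.* Within a cluster, the marginal $\tilde w^i$ of $\tilde\xi$ is proportional to $\ell^i$. We may thus write $\tilde\xi=g\prod_i r^iw^i$ with $r^i=\tilde w^i/w^i$. We track the overlap $\sum\min(\xi,\cdot)$, which for a probability distribution equals one minus its distance to $\xi$.

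Round every $r^i$ down to a multiple of $\tau$. This removes mass at most $\tau$ per agent. Next, set to zero the values that were originally above $1/\tau$. The affected histories have $w^i$-mass at most $\tau$, so the overlap drops by at most another $\tau$ per agent. Each $r^i$ now takes at most $\tau^{-2}+1$ values, and we split the clusters accordingly. Rescaling to total mass one cannot reduce the overlap. If no mass remains, the claimed bound is at least one and any flat state will do. ∎

### 2.2 Sign instances

Take a distribution $\mu$ on joint histories, a function $F$ from joint histories to $\{\pm1\}$, and $\omega\in(0,1)$. The *sign instance* $(\mu,F,\omega)$ is the following occupancy state with $S=\{\pm1\}$. With probability $\omega$, draw $\theta\sim\mu$ and set $s=F(\theta)$. Otherwise, set $s=1$ and give every agent a special history $\bot$.

For a clustering $\psi$, put
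$$\operatorname{adv}(\psi)=\mathbb E_\mu\big|\mathbb E_\mu[F\mid\psi]\big|.$$

**Lemma 2.** *Suppose that $\bot$ forms its own cluster for every agent, and that $\mu$ is constant on each cell of $\psi$. Then the nearest flat state for $\psi$ is at distance $\frac\omega2(1-\operatorname{adv}(\psi))$.*

*Proof.* Replacing $F$ by its most frequent value on each cell gives a flat state at this distance.

Conversely, let $\zeta$ be flat. On joint histories without $\bot$, the functions $o_\pm(\theta)=\min\{\omega\mu(\theta),\zeta(\pm1,\theta)\}$ are constant on cells, and $|o_+-o_-|\le\omega\mu$. The overlap on these histories is
$$\tfrac12\sum_\theta(o_++o_-)+\tfrac12\sum_\theta F\cdot(o_+-o_-)\le\tfrac12\zeta(\text{no }\bot)+\tfrac\omega2\operatorname{adv}(\psi).$$
The remaining overlap is at most $\frac12(1-\omega)+\frac12\zeta(\text{all }\bot)$. The sum is at most $1-\frac\omega2(1-\operatorname{adv}(\psi))$. ∎

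Our functions $F$ will be majorities of an odd number $m$ of signs. Write $\operatorname{Maj}(z)=\sum_{U\subseteq[m]}M_Uz_U$, where $z_U=\prod_{j\in U}z_j$. Then $M_\emptyset=0$ and $|M_U|\le1$. Each singleton has coefficient $b_m=\mathbb E|\sum_jz_j|/m$. The second and fourth moments of the sum give
$$1/\sqrt{3m}\le b_m\le1/\sqrt m,\tag{1}$$
with strict inequality on the right for $m\ge3$. Moreover, for every $J\subseteq[m]$ and every $z$,
$$\Big|\sum_{U\subseteq J}M_Uz_U\Big|\le\frac{3|J|}{\sqrt m}.\tag{2}$$
Indeed, the sum is the mean of the majority when the signs outside $J$ are drawn uniformly. This settles the cases $J=\emptyset$ and $|J|>m/2$. Otherwise, symmetry bounds the absolute mean by the probability that the outside signs sum to a value in $[-|J|,|J|]$. That probability is at most $(|J|+1)/\sqrt{m-|J|}$, which gives (2).

### 2.3 Constraint satisfaction problems

An $N$-CSP consists of a variable set $V$, an alphabet $[R]$, and a distribution over constraints. Each constraint has a scope in $V^N$ and a set of accepted tuples in $[R]^N$. The *value* is the largest probability with which an assignment satisfies a random constraint. Let $\mathrm{Gap}(N,R,\nu)$ be the problem of distinguishing value at least $7/8$ from value at most $\nu$.

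We use two known results.

**Fact A** (PCP theorem and parallel repetition [3,17]). For every $\nu>0$, $\mathrm{Gap}(2,R,\nu)$ is NP-hard for all sufficiently large $R$.

**Fact B** (Minzer and Zheng, [14] for $N=2$ and [15] in general). For all $N\ge2$ and $\lambda>0$, $\mathrm{Gap}(N,R,R^{-(N-1-\lambda)})$ is NP-hard for arbitrarily large $R$.

## 3 An error-bounded clustering scheme

This section gives the upper bound against which the lower bounds are measured. Fix $\delta,\varepsilon\in(0,1]$ and put
$$t=\lceil(15N/\varepsilon)^2\rceil,\qquad\tau=\delta/t.$$

### 3.1 Stable partitions: definition and algorithm

Represent a nonnegative vector $q$ by the indicator of $\{(z,h):0\le h<q(z)\}$, viewed in $L^2$. The squared distance between two such indicators is the $\ell_1$ distance between the vectors.

Fix an agent $i$, and let $u_\theta$ represent $p_\theta$. Then $\langle u_\theta,u_{\theta'}\rangle=1-d^i(\theta,\theta')$. Expectations below are over $\theta\sim w^i$. For a partition $\chi$ of $\Theta^i$, let
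$$\Delta(\chi)=\mathbb E\|u-\mathbb E[u\mid\chi]\|^2.$$
We write $\chi\wedge\phi$ for the common refinement of two partitions.

**Algorithm 1: Stable clustering for one agent**

- **Means**$(L)$:
  1. If $L\ge|\Theta^i|$, return the partition into singletons.
  2. Let the candidates be all averages of $t$ vectors $u_\theta$, with repetitions allowed.
  3. Start from $Y=\{0\}$. Repeat $L\lceil\ln(1/\tau)\rceil$ times: add the candidate that minimizes $\mathbb E\min_{y\in Y}\|u-y\|^2$.
  4. Return the partition by nearest point of $Y$.
- **Stable**$(K)$:
  1. Let $K'=\lfloor2K/\tau^2\rfloor$, and let $\chi_0$ have a single cluster.
  2. For $j=0,\dots,t$, let $\chi_{j+1}=\text{Means}(K'|\chi_j|)$.
  3. Return the $\chi_j$ with $1\le j\le t$ that minimizes $\Delta(\chi_j)-\Delta(\chi_{j+1})$.

Only $w^i$ and inner products are used, so this is a distance-based rule. It runs in polynomial time for fixed $t$.

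**Lemma 3.** *The output $\chi$ has at most $(K/\tau^3)^t$ clusters. Every partition $\phi$ with at most $K'$ clusters satisfies*
$$\Delta(\chi)-\Delta(\chi\wedge\phi)\le3\Delta(\phi)/t+2\tau.$$

*Proof.* Let $\psi$ have at most $L$ clusters. In each cluster, average $t$ independent samples and use the result as its center. The expected cost is $(1+1/t)\Delta(\psi)$, so some $L$ candidates achieve at most this cost.

The gain from adding these candidates together is at most the sum of their separate gains. Hence each greedy step removes at least a $1/L$ fraction of the excess over their cost. The initial cost is one, so
$$\Delta(\text{Means}(L))\le(1+1/t)\Delta(\psi)+\tau.$$
Taking $\psi=\chi_j\wedge\phi$ gives
$$\Delta(\chi_{j+1})\le\Delta(\chi_j\wedge\phi)+\Delta(\phi)/t+\tau.\tag{3}$$
In particular, $\Delta(\chi_1)\le2\Delta(\phi)+\tau$. By telescoping, the selected difference $\Delta(\chi_j)-\Delta(\chi_{j+1})$ is at most $\Delta(\chi_1)/t$. Adding (3) proves the inequality.

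Each round multiplies the number of clusters by at most $K'(\lceil\ln(1/\tau)\rceil+1)\le K/\tau^3$. ∎

### 3.2 Stable partitions: theoretical analysis

**Theorem 1.** *Fix $N$ and $\varepsilon\in(0,1]$. If $K\ge K(\xi,\delta)$, then running Stable$(K)$ for every agent gives a clustering with error at most $(1+\varepsilon)\delta$ and size at most $(Kt^3/\delta^3)^t$. The clustering and a corresponding artificial state are computed in polynomial time.*

*Proof.* Lemma 1 provides a clustering $\phi$ of size at most $K'$ with a flat state at distance at most $\delta_0=\delta+2N\tau\le2\delta$. We replace the partitions $\phi^i$ by the outputs $\chi^i$, one agent at a time.

Let $\zeta$ be the current flat state, at distance $e$ from $\xi$, and let $i$ be the next agent. The slice of $\zeta$ at $\theta\in\Theta^i$ has the form $w^i(\theta)q_\theta$, where $q_\theta$ depends only on $\phi^i(\theta)$. If $y_\theta$ represents $q_\theta$, then
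$$2e=\mathbb E\|u-y\|^2.$$
Applied to the initial state, this identity shows that $\Delta(\phi^i)\le4\delta$ for every agent.

Put $G=\mathbb E[u\mid\chi^i]$ and $H=\mathbb E[u\mid\chi^i\wedge\phi^i]$. By Lemma 3,
$$\rho^2:=\mathbb E\|H-G\|^2=\Delta(\chi^i)-\Delta(\chi^i\wedge\phi^i)\le14\delta/t.$$

Replace $q$ by $\mathbb E[q\mid\chi^i]$. The result is a probability distribution, and it is flat for the clustering with $\chi^i$ in place of $\phi^i$. Call its distance $e'$. Let $\theta'$ be an independent resample of $\theta$ within its $\chi^i$-cluster. Convexity of the $\ell_1$ norm gives
$$
\begin{aligned}
2e'&\le\mathbb E\|u_\theta-y_{\theta'}\|^2\\
&=2e+2\,\mathbb E\langle u-G,y\rangle\\
&=2e+2\,\mathbb E\langle H-G,y-G\rangle &&\text{(conditioning)}\\
&=2e+2\rho^2+2\,\mathbb E\langle H-G,y-H\rangle\\
&\le2e+2\rho^2+2\rho\sqrt{2e}.
\end{aligned}
$$
The last line uses Cauchy–Schwarz and $\mathbb E\|y-H\|^2\le\mathbb E\|y-u\|^2$. Thus $\sqrt{e'}\le\sqrt e+\rho$.

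After $N$ replacements, the square root of the distance is at most
$$\sqrt{\delta_0}+4N\sqrt{\delta/t}\le\sqrt\delta\,(1+5N/\sqrt t)\le\sqrt\delta\,(1+\varepsilon/3).$$
The distance is therefore at most $(1+\varepsilon)\delta$. Linear programming finds a flat state that is at least as close. ∎

When $K(\xi,\delta)$ is unknown, one tries $K=1,2,\dots,n$ and stops as soon as the tolerance is met.

## 4 Lower bounds

This section shows that the power of $K$ in Theorem 1 is necessary, first for distance-based rules and then for all efficient methods.

### 4.1 Distance-based rules

In the following example, agent 1 has $m$ features that look identical through $d^1$. Only one of them is useful, because agent 2 cannot afford to retain the information that matches the others.

**Theorem 2.** *Fix $\delta\in(0,1/3]$ and $\varepsilon\in(0,1/9]$. There are arbitrarily large $K$ with the following property. For every distance-based rule that returns at most $K^{1/(200\varepsilon^2)}$ clusters per agent, there is a two-agent, two-state $\xi$ with $K(\xi,\delta)\le K$ on which the rule has expected error above $(1+\varepsilon)\delta$.*

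*Proof.* Let $m$ be the largest odd integer at most $1/(9\varepsilon^2)$. Then $m\ge9$ and $m/16\ge1/(200\varepsilon^2)$. Put $Q=2^k$, $K=2Q+1$ and $L=K^{m/16}$. We will let $k$ grow.

For each $j^*\in[m]$, define a sign instance with independent histories.

- Agent 1 holds a uniform $x\in(\mathbb F_2^k)^m$.
- Agent 2 holds independent tables $T_1,\dots,T_m:\mathbb F_2^k\to\{\pm1\}$. The table $T_{j^*}$ is uniform among the $2Q$ functions $z\mapsto\pm(-1)^{\langle a,z\rangle}$. The other tables are uniform among all $2^Q$ functions.
- We set $F=\operatorname{Maj}(B)$, where $B_j=T_j(x_j)$, and $\omega=2\delta/(1-b_m)<1$.

Clustering by $x_{j^*}$ and $T_{j^*}$ has advantage $b_m$. Lemma 2 gives $K(\xi,\delta)\le K$.

The distance between $x$ and $x'$ is $\Pr[F(x,T)\ne F(x',T)]$. Every table has uniform, pairwise independent entries, so this distance does not depend on $j^*$. Distances to $\bot$ equal one. The law of the returned partition $\phi^1$ is therefore the same for all $j^*$. Since the $x_j$ are independent, their mutual informations satisfy $\sum_jI(x_j;\phi^1(x))\le\ln L$. Choose $j^*$ so that $I(x_{j^*};\phi^1(x))$ is at most $(\ln L)/m$ on average over the rule's randomness.

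Apply Lemma 1 to a best artificial state, with $\tau=\delta/(100\sqrt m)$, and separate $\bot$. Call the resulting clustering $\psi$. We bound the terms in the expansion of $F$.

*The term $B_{j^*}$.* Condition on $\psi^1$ and on all the tables. By pairwise independence, the mean square of the conditional expectation of $B_{j^*}$ equals the mean collision probability of $x_{j^*}$ given $\psi^1$. This is at most the best probability of guessing $x_{j^*}$ from $\psi^1$. Fano's inequality bounds that probability by
$$\frac{I(x_{j^*};\phi^1(x))+\ln(2/\tau^2)+\ln2}{\ln Q},$$
whose average is at most $1/16+o(1)$.

*The terms $B_U$ for which $U$ contains some $j\ne j^*$.* Fix all coordinates of $x$ except $x_j$. As $x_j$ varies, the $Q$ values of $B_U$ are independent uniform signs. Their mutual informations with $\psi^2$ sum to at most $\ln(2L/\tau^2)$. Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[B_U\mid x,\psi^2]\big)^2\le\frac{2\ln(2L/\tau^2)}{Q}=o(1).$$

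By the triangle and Jensen inequalities, the expected advantage of $\psi$ is at most $b_m/4+o(1)$. Lemmas 1 and 2, together with (1), bound the expected error from below by
$$\frac\omega2\Big(1-\frac{b_m}4\Big)-4\tau-o(1)\ \ge\ \delta+\frac{\delta}{\sqrt m}\Big(\frac{\sqrt3}4-\frac1{25}\Big)-o(1).$$
For large $k$ this exceeds $\delta+\delta/(3\sqrt m)\ge(1+\varepsilon)\delta$. ∎

For two agents and large $K$, Theorems 1 and 2 show that the best distance-based rule uses $K^{\Theta(1/\varepsilon^2)}$ clusters. A method that inspects all of $\xi$ could identify $j^*$ in this example. We next make the choice of useful features NP-hard.

### 4.2 Arbitrary methods: the construction

Fix $N\ge2$, a rational $\delta\in(0,1/3]$, and $\beta\in(0,1)$. Fix also $R$, $\nu$ and an integer $D$ such that
$$1\le D\le R,\qquad96(ND)^N\nu\le1.\tag{4}$$
Let $m$ be the least odd square that is at least $8R^N\nu$. We transform an instance of $\mathrm{Gap}(N,R,\nu)$ into a sign instance.

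**Normal form.** Merge all constraints with the same scope $v$ into one, of their combined weight. Its accepted set $C_v$ consists of the tuples that are accepted by at least half of that weight and are consistent on repeated variables. The value is now at least $3/4$ on yes-instances and at most $2\nu$ on no-instances.

A uniformly random assignment shows that the value is at least $\mathbb E|C_v|/R^N$. So if $\mathbb E|C_v|>2R^N\nu$, we have a yes-instance, and we output an occupancy state with one history per agent. Otherwise, we empty every $C_v$ that has more than $m$ tuples. By Markov's inequality, this affects weight at most $1/4$. The resulting value, denoted $\mathrm{val}$, is at least $1/2$ on yes-instances and at most $2\nu$ on no-instances.

List $C_v$ as $a_1,\dots,a_m$, padding with copies of the dummy tuple $(*,\dots,*)$. The tuples $a_j=(a_j^1,\dots,a_j^N)$ depend on $v$.

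**Parameters.** Choose a rational constant $\tau>0$ such that
$$2^{m+(R+1)N}\sqrt{2\tau}\le\frac1{32\sqrt m},\qquad2N\tau<\frac{\delta}{40\sqrt m}.\tag{5}$$
Let $Q=2^k$ be the least power of two above $\max\{Q_0,|V|^{4/\beta}\}$, where $Q_0$ is a sufficiently large constant. Identify $[R]$ with a subset of $\mathbb F_Q$. For a polynomial $f$ over $\mathbb F_Q$ of degree below $D$, let $f(*)$ denote its whole coefficient list.

**Hashing.** We use the construction of [1]. Let $r$ be least with $2^r\ge kD/\tau$. Read a bit string $z$ of length at most $kD$ as a polynomial over $\mathbb F_2$. For a seed $\sigma=(e,x,y)$ in $\Sigma=\{\pm1\}\times\mathbb F_{2^r}\times\mathbb F_2^r$, put
$$h_\sigma(z)=e\,(-1)^{\langle y,z(x)\rangle}.$$
For a uniform seed, $h_\sigma(z)$ is a uniform sign. Distinct strings of equal length satisfy
$$\mathbb E_\sigma[h_\sigma(z)h_\sigma(z')]=\Pr_x[z(x)=z'(x)]\in[0,\tau].\tag{6}$$

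**The occupancy state.** Draw a scope $v=(v^1,\dots,v^N)$. Agent $i$ holds $\theta^i=(v^i,\sigma^i,f^i)$, where the seed vectors $\sigma^i\in\Sigma^m$ and the polynomials $f^i$ of degree below $D$ are independent and uniform. This defines $\mu$. With agent indices taken modulo $N$, set
$$B_j=\prod_{i=1}^Nh_{\sigma_j^{i+1}}\big(f^i(a_j^i)\big),\qquad F=\operatorname{Maj}(B),\qquad\omega=\frac{2\delta}{1-1/(4\sqrt m)}<1.$$
Thus each agent's polynomial is hashed with seeds held by another agent.

Call $(v^i,\sigma^i)$ the *tag* of $\theta^i$. If a clustering determines the tags, then $\mu$ is constant on its cells. Since $|\Sigma|=O(k^2)$, each agent has at most $Q^{\beta/2}$ tags. Hence
$$Q^D\le n\le2Q^{D+\beta/2},\tag{7}$$
and the construction takes polynomial time.

### 4.3 Arbitrary methods: theoretical analysis

A cluster that contains many polynomials can reveal only a few of their evaluations. The next lemma turns the revealed evaluation points into an assignment.

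**Lemma 4.** *Suppose that $\psi$ determines the tags and that each agent has at most $L$ clusters per tag. Then*
$$\operatorname{adv}(\psi)\le\frac{3(ND)^N\mathrm{val}}{\sqrt m}+3N\sqrt m\,L\Big(\frac R{\tau Q}\Big)^D+2^{m+(R+1)N}\sqrt{2\tau}.$$

*Proof.* Consider a history $\theta^i$ with polynomial $f$. Its *list* $\Lambda(\theta^i)$ consists of the labels $a\in[R]\cup\{*\}$ such that $f'(a)=f(a)$ for at least a $\tau$ fraction of the polynomials $f'$ in its cluster. Put
$$J=\{j:a_j^i\in\Lambda(\theta^i)\text{ for all }i\},\qquad F_{\rm in}=\sum_{U\subseteq J}M_UB_U,\qquad F_{\rm out}=F-F_{\rm in}.$$

*Long lists are rare.* Call a list *long* if it contains at least $D$ labels of $[R]$, and *short* otherwise. A list that contains $*$ contains every label, so it is long. In one cluster, each label has at most $1/\tau$ values of frequency at least $\tau$. Since $D$ evaluations determine $f$, at most $(R/\tau)^D$ histories of the cluster have long lists. The probability that some agent has a long list is therefore at most $NL(R/\tau Q)^D$.

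*Short lists cover few tuples.* For $x\in V$, let $c_x^i(a)$ be the probability, given $v^i=x$, that the list of agent $i$ is short and contains $a$. Set it to zero if $x$ never occurs in position $i$. Then $\sum_ac_x^i(a)\le D$. We can thus label the variables independently, giving $x$ the label $a$ with probability at least $\sum_ic_x^i(a)/(ND)$. This random assignment shows that
$$\mathbb E_v\sum_{a\in C_v}\prod_ic^i_{v^i}(a^i)\le(ND)^N\mathrm{val}.$$
Repeated variables cause no difficulty, because every factor $c_x^i(a)/(ND)$ is at most one. The histories are independent given $v$, so
$$\mathbb E|J|\le(ND)^N\mathrm{val}+mNL(R/\tau Q)^D.$$
By (2), $\mathbb E|F_{\rm in}|$ is at most the sum of the first two terms in the lemma.

*Uncovered tuples are unpredictable.* Let $g$ be any function of the cell with $|g|\le1$. Fix $v$, a set $U$, and possible lists $\Lambda^1,\dots,\Lambda^N$. The scope and the lists determine $J$. If $U\not\subseteq J$, choose $j\in U$ and $i$ with $a_j^i\notin\Lambda^i$.

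Condition on $v$, on the other agents' histories, and on the cluster $c$ of agent $i$. This fixes $g$, all seeds, and all factors of $B_U$ that do not involve $f^i$. The remaining average is
$$X=\mathbb E_{f\in c}\Big[\mathbf 1\{\Lambda(f)=\Lambda^i\}\prod_{l\in U}h_{\sigma_l^{i+1}}(f(a_l^i))\Big],$$
where $\Lambda(f)$ is the list of the member of $c$ with polynomial $f$. The seeds $\sigma_l^{i+1}$ are uniform and independent of each other and of $c$. Expand $X^2$ using independent $f,f'\in c$, and average over these seeds. Each $l\in U$ contributes a factor in $[0,1]$, so (6) gives
$$\mathbb E_{\sigma^{i+1}}X^2\le\Pr\big[a_j^i\notin\Lambda(f),\ f'(a_j^i)=f(a_j^i)\big]+\tau\le2\tau.$$
This choice of $U$ and lists therefore contributes at most $\sqrt{2\tau}$ in absolute value to $\mathbb E[gF_{\rm out}\mid v]$. There are at most $2^{m+(R+1)N}$ choices, which yields the third term. Taking $g=\operatorname{sign}\mathbb E[F\mid\psi]$ completes the proof. ∎

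**Lemma 5.** *Let $\varepsilon=1/(10\sqrt m)$. Yes-instances yield $K(\xi,\delta)\le n^{2/D}$, and no-instances yield $K(\xi,(1+\varepsilon)\delta)>n^{1-\beta}$.*

*Proof.* The output with one history per agent satisfies the first claim. Otherwise, let $\alpha$ be an assignment of value at least $1/2$. Cluster $\theta^i$ by its tag and by $f^i(\alpha(v^i))$. Including $\bot$, this uses at most $Q^{1+\beta/2}+1\le Q^2\le n^{2/D}$ clusters.

On a satisfied scope, the cell determines the sign $B_j$ for which $a_j=\alpha(v)$. Given $v$, the signs $B_1,\dots,B_m$ are independent and uniform. The advantage is thus at least $b_m/2\ge1/(4\sqrt m)$, and Lemma 2 gives error at most $\delta$.

Now take a no-instance and an artificial state based on a clustering of size at most $n^{1-\beta}$. By (7), this size is at most $2Q^{D-\beta/2}$. Apply Lemma 1, refine by tags, and separate $\bot$. Lemma 4 then applies with $L=4\tau^{-2}Q^{D-\beta/2}$. Its first term is at most $1/(16\sqrt m)$ by (4). Its second is $O(Q^{-\beta/2})$, hence at most $1/(32\sqrt m)$ for large $Q_0$. Its third is at most $1/(32\sqrt m)$ by (5).

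By Lemmas 1 and 2, the artificial state is at distance at least
$$\frac\omega2\Big(1-\frac1{8\sqrt m}\Big)-2N\tau\ \ge\ \delta+\frac\delta{8\sqrt m}-2N\tau\ >\ (1+\varepsilon)\delta.\qquad∎$$

### 4.4 Inapproximability

**Theorem 3.** *Fix a rational $\delta\in(0,1/3]$ and $\beta\in(0,1)$. The following hold for occupancy states with two hidden states.*

1. *For two agents, approximating $K(\xi,\delta)$ within a factor $n^{1-\beta}$ is NP-hard.*
2. *For every $N\ge2$ and $0<\kappa<2-2/N$, there are arbitrarily small $\varepsilon>0$ for which it is NP-hard to distinguish*
$$K(\xi,\delta)\le n^{\varepsilon^\kappa}\qquad\text{from}\qquad K(\xi,(1+\varepsilon)\delta)>n^{1-\beta}.$$

*Proof.* For part 1, take $D\ge4/\beta$. Choose $\nu$ small enough for (4), and then $R\ge D$ by Fact A. Lemma 5, with $\beta/2$ in place of $\beta$, separates $K(\xi,\delta)\le n^{\beta/2}$ from $K(\xi,\delta)>n^{1-\beta/2}$.

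For part 2, use Fact B with $\nu=R^{-(N-1-\lambda)}$, and let $D$ be the largest integer satisfying (4). As $R$ grows,
$$D=\Theta\big(R^{(N-1-\lambda)/N}\big),\qquad\varepsilon=\Theta\big(R^{-(1+\lambda)/2}\big).$$
Choose $\lambda$ so that $2(N-1-\lambda)/(N(1+\lambda))>\kappa$. Then $2/D\le\varepsilon^\kappa$ for large $R$, and Lemma 5 applies. ∎

**Corollary 1.** *Fix $N\ge2$, a rational $\delta\in(0,1/3]$, and $0\le\kappa<2-2/N$. Unless P = NP, no scheme runs in polynomial time for each fixed $\varepsilon$ and always achieves error $(1+\varepsilon)\delta$ with $C_\varepsilon K(\xi,\delta)^{O(\varepsilon^{-\kappa})}$ clusters, whatever the constants $C_\varepsilon$.*

*Proof.* Apply part 2 with $\beta=1/2$, some $\kappa'\in(\kappa,2-2/N)$, and a small $\varepsilon$. On yes-instances the scheme would return at most $C_\varepsilon n^{O(\varepsilon^{\kappa'-\kappa})}$ clusters, which is at most $\sqrt n$ for large $n$. On no-instances it must return more than $\sqrt n$. ∎

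**Remark.** Part 1 persists if the artificial state must keep the true mass of every state and cell, spread in proportion to the marginals. For the clustering in Lemma 5, that state is at distance
$$\tfrac\omega2\big(1-\mathbb E[\mathbb E[F\mid\psi]^2]\big)\le\tfrac\omega2\big(1-\tfrac1{16m}\big).$$
Choose $\omega$ to make the right side equal to $\delta$. Keep $D$ fixed and use Fact B with $N=2$ and $\lambda=1/8$, so that $\nu\sqrt m\to0$ as $R$ grows. For large $R$, small $\tau$ and large $Q_0$, Lemma 4 bounds the advantage on no-instances by $1/(32m)$. The same gap in size follows.

## 5 Discussion, conclusion and future work

Unless P = NP, the minimum clustering sought in [7] cannot be found efficiently, or even approximated within $n^{1-\beta}$. Relaxing the tolerance by a factor $1+\varepsilon$ makes a polynomial in the optimum attainable, and the degree of that polynomial must grow as $\varepsilon$ decreases. Among distance-based rules for two agents, the optimal degree is $\Theta(\varepsilon^{-2})$. Among all polynomial-time methods, no smaller power of $1/\varepsilon$ works for every $N$ unless P = NP. These statements concern a single clustering step, and Algorithm 1 is intended as a theoretical bound.

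The closest earlier results concern co-clustering. Clustering each dimension separately is known to approximate the error within a constant factor [2,11], and exact variants are NP-hard [2,18]. We know of no earlier result showing that a near-optimal error forces a polynomial increase in the number of clusters. Bedaywi et al. [5] coarsen observations in collaborative communication games by a weak regularity lemma. Their criterion is indistinguishability by short protocols, which is weaker than closeness in total variation.

Several ingredients are borrowed. The embedding of $\ell_1$ into squared $L^2$ is classical. Means combines the sampling lemma of [10] with greedy bicriteria clustering, as in [13]. Refining until the $k$-means cost stabilizes comes from coreset constructions [4,8], and Theorem 1 adds that such partitions can be substituted for all agents together. The second-moment step in Lemma 4 is the leftover hash argument [9], and decoding short lists into a random assignment is standard in reductions from constraint problems. Superposing about $\varepsilon^{-2}$ weak signals parallels the lower bound of Conlon and Fox for weak regularity [6].

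One gap remains. For fixed $N$ and unrestricted polynomial-time methods, we place the best power of $1/\varepsilon$ between $2-2/N$ and $2$, and we do not determine it. For two agents, Theorem 2 shows that any improvement on $2$ must use more than each agent's own probabilities and distances.

## References

1. Alon, N., Goldreich, O., Håstad, J., Peralta, R.: Simple constructions of almost k-wise independent random variables. Random Structures & Algorithms 3 (1992)
2. Anagnostopoulos, A., Dasgupta, A., Kumar, R.: A constant-factor approximation algorithm for co-clustering. Theory of Computing 8 (2012)
3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)
4. Barger, A., Feldman, D.: k-means for streaming and distributed big sparse data. In: SDM (2016)
5. Bedaywi, M., Emmons, S., Haghtalab, N., Russell, S.: Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327 (2026)
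6. Conlon, D., Fox, J.: Bounds for graph regularity and removal lemmas. Geometric and Functional Analysis 22 (2012)
7. Dibangoye, J.S., Buffet, O., Charpillet, F.: Error-bounded approximations for infinite-horizon discounted decentralized POMDPs. In: ECML PKDD (2014)
8. Feldman, D., Schmidt, M., Sohler, C.: Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. In: SODA (2013)
9. Impagliazzo, R., Levin, L.A., Luby, M.: Pseudo-random generation from one-way functions. In: STOC (1989)
10. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In: SoCG (1994)
11. Jegelka, S., Sra, S., Banerjee, A.: Approximation algorithms for tensor clustering. In: ALT (2009)
12. Kao, H., Subramanian, V.: Common information based approximate state representations in multi-agent reinforcement learning. In: AISTATS (2022)
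13. Makarychev, K., Makarychev, Y., Sviridenko, M., Ward, J.: A bi-criteria approximation algorithm for k-means. In: APPROX (2016)
14. Minzer, D., Zheng, K.Z.: Near optimal alphabet-soundness tradeoff PCPs. In: STOC (2024)
15. Minzer, D., Zheng, K.Z.: Near optimal hardness of approximating k-CSP. arXiv preprint (2025)
16. Oliehoek, F.A., Whiteson, S., Spaan, M.T.J.: Lossless clustering of histories in decentralized POMDPs. In: AAMAS (2009)
17. Raz, R.: A parallel repetition theorem. SIAM J. Computing 27 (1998)
18. Wulff, S., Urner, R., Ben-David, S.: Monochromatic bi-clustering. In: ICML (2013)
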